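\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tO}{\widetilde O}
\newcommand{\T}{^{\rm T}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\LOO}{\epsilon_{\rm LOO}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{The limit of acceleration for cross validation\\ in LASSO with a Gaussian design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the leave-one-out error of LASSO can be computed from a given number of matrix--vector products with the design matrix. The design is i.i.d.\ Gaussian with $N$ columns and $\alpha N$ rows, $\alpha<1$, the signal is Bernoulli--Gaussian, the noise is Gaussian, and the penalty is fixed. First, we modify the single-fit formula of Obuchi and Kabashima by counting the active variables with a soft weight. Given the fit, the new formula needs two products, and its error is $N^{-1}$ up to a power of $\log N$. Earlier guarantees in this regime are of order $N^{-1/2}$. Second, we prove that error $o(N^{-1})$ requires $(1-o(1))\min(\rho,\alpha-\rho)N$ adaptive products, where $\rho$ is the fraction of active variables, even if the Gram matrix is supplied for free. In that model the threshold is sharp: the best error has order exactly $N^{-1}$ below it, and is zero with high probability above it. Finally, for the vector of individual leave-one-out residuals, we show that the original formula is optimal, including the constant, among all algorithms that use $o(N)$ products.
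\end{abstract}

\section{Introduction}
A rule drawn from data earns trust by predicting observations that played no part in finding it. The return of Halley's comet did this for Newtonian mechanics, and the discovery of gallium did it for the periodic table. When one cannot wait for new observations, cross validation (CV) imitates such a test by hiding some of the old ones. Its leave-one-out (LOO) version hides each of the $M$ observations in turn, and thus multiplies the cost of inference by $M$.

For the least absolute shrinkage and selection operator (LASSO)~\cite{Tib96}, Obuchi and Kabashima~\cite{OK} proposed two formulas that replace these $M$ fits by one. Their Approximation~1 corrects each residual by its leverage on the active variables. Their Approximation~2, a form of generalized CV~\cite{GHW}, uses only the number of active variables. Both are derived as if the active set were unaffected by the deletion. The authors observed that about $\sqrt N$ of the $N$ variables are in fact ``unstable'', and argued that their contribution disappears in the large size limit.

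Formulas of this kind have since been developed under the name of approximate LOO~\cite{RM,Wang}. Stephenson and Broderick~\cite{SB} analyzed very sparse problems in which the active set is stable. For $M$ proportional to $N$, Auddy et al.~\cite{Auddy} proved consistency for the elastic net, and Bellec~\cite{Bellec} obtained errors of order $N^{-1/2}$, up to a logarithm, for Gaussian designs and strongly convex penalties. For blockwise nonsmooth penalties, Lin et al.~\cite{Lin} recently bounded the error by the statistical error of LOO and the number of unstable variables by $\sqrt N$, again up to logarithms. We know of no published guarantee below $N^{-1/2}$ for LASSO in this regime. On the algorithmic side, Nobel, LeJeune, and Cand\`es~\cite{NLC} estimate the leverages from random probes, and Burn~\cite{Burn} follows the exact LOO paths.

These methods suggest a gradual exchange of cost for accuracy between one fit and $M$ fits. In this study, we show that the exchange is instead abrupt. We work in the random model of~\cite{OK} at a fixed penalty, and we count products of the design matrix or its transpose with a vector. Two products after the fit already give the LOO error to within $N^{-1}$, up to a logarithmic factor (Theorem~\ref{th:formula}). No algorithm reaches $o(N^{-1})$ until it has spent an explicit positive multiple of $N$ products. If the Gram matrix is available, the same number suffices for the exact value (Theorem~\ref{th:threshold}). For the individual LOO residuals, $o(N)$ products cannot improve on Approximation~2 even by a constant factor (Theorem~\ref{th:vector}). The scale $N^{-1}$ is a natural one for tuning, since it is the variation of a smooth curve within a distance $N^{-1/2}$ of its minimum.

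Several ingredients come from earlier work. The rotational symmetry of the squared loss underlies generalized CV~\cite{GHW} and was used to control the leverages in~\cite{Bellec}. That adaptive products leave a random matrix invariant on the unexplored subspace is a standard device in query lower bounds~\cite{SAR,BHSW}. The closest such bounds concern the trace of a general positive semidefinite matrix, for which the best relative error after $q$ products is roughly $1/q$~\cite{Hutch}. They do not apply to the LOO error, which depends on $M$ different active sets. Conditioning on the active set and its signs is borrowed from selective inference~\cite{Lee}. We combine it with a second rotational symmetry, acting on the columns, to show that the unstable variables respond almost independently.

We proceed as follows. In sec.~\ref{sec:setting}, we fix the model and the measure of cost. In sec.~\ref{sec:response}, we describe the response of LASSO to a deletion. The new formula is derived in sec.~\ref{sec:formula}, and the lower bounds are proved in sec.~\ref{sec:lower}. The scope of the results is discussed in the conclusion, and two probabilistic calculations are placed in the appendices.

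\section{Problem setting}\label{sec:setting}
\subsection{LASSO on a random observation matrix}
The observations are $y=A\hat x+\xi\in\mR^M$. The entries of $A\in\mR^{M\times N}$ are i.i.d.\ $\mathcal N(0,1/N)$, and those of $\xi$ are i.i.d.\ $\mathcal N(0,\sigma^2)$. The entries of $\hat x$ are i.i.d.\ copies of a variable $X$ with law $(1-\hat\rho)\delta_0+\hat\rho\,\mathcal N(0,\sigma_x^2)$. The three objects are independent. We let $N\to\infty$ with $\alpha=M/N\in(0,1)$, $\hat\rho\in(0,1)$, and $\sigma,\sigma_x,\lambda>0$ fixed.

Let $x$ minimize $\frac12\|y-Ax\|^2+\lambda\|x\|_1$. We write $S$ for its support, $\bar S$ for the complement, and $k=|S|$. We also set
\begin{gather}
r=y-Ax,\qquad c=A\T r,\qquad \gamma=1-\frac kM,\qquad \Gamma=\frac{M-k}{N},\\
t_\mu=\frac{r_\mu}{\gamma},\qquad h_i=\Gamma x_i+c_i .
\end{gather}
The optimality conditions are $c_i=\lambda\sgn x_i$ on $S$ and $|c_i|\le\lambda$ on $\bar S$. The numbers $h_i$ are the effective fields of~\cite{OK}, and $i\in S$ exactly when $|h_i|>\lambda$. The columns of $A$ are denoted by $a_i$, and
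\begin{equation}
G=A_S\T A_S,\qquad Q=I-A_SG^{-1}A_S\T .
\end{equation}

We use three known facts.

(F1) Almost surely, the LASSO solution is unique for every response, also after deleting a row or some columns, and its active columns are linearly independent~\cite{Tib13}. The residual $r(y')$ at a response $y'$ is a 1-Lipschitz function of $y'$. Almost everywhere, its Jacobian is the corresponding projector $Q(y')$, of trace $M-k(y')$~\cite{TT}.

(F2) There are constants $\rho\in(0,\alpha)$ and $\tau>0$ such that, in probability,
\begin{equation}
\frac kN\to\rho,\qquad \frac1{2M}\sum_\mu t_\mu^2\to\epsilon_\infty\equiv\frac{\alpha\tau^2}{2},
\end{equation}
and the empirical law of $(\hat x_i,h_i/\Gamma)$ converges in the quadratic Wasserstein distance to the law of $(X,X+\tau Z)$. Here $Z$ is standard normal and independent of $X$. See~\cite{BM} and Theorems 3.2, 3.3, and F.1 of~\cite{MM}, after a rescaling of the columns.

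(F3) A $\Lambda$-Lipschitz function of a Haar element of $SO(n)$, in the Frobenius norm, deviates from its mean by more than $s\Lambda/\sqrt n$ with probability at most $2e^{-\kappa s^2}$, for a universal $\kappa>0$. The same holds on the unit sphere, for $\mathcal N(0,I_n/n)$, and on a product of two such groups with $n$ the smaller dimension~\cite[Chap.~5]{Meckes}.

Below, $C$ and $\kappa$ are positive constants that depend only on the fixed parameters and may change from line to line. We put $L=\log N$ and take $N$ large. The symbol $\tO(a)$ denotes a quantity bounded by $L^Ca$ with probability tending to one, simultaneously for all values of its indices $\mu$ and $i$.

\subsection{Leave-one-out error and its approximations}
Let $x^{\backslash\mu}$ be the LASSO solution without observation $\mu$. The LOO residuals and the LOO error are
\begin{equation}
e_\mu=y_\mu-\sum_iA_{\mu i}x_i^{\backslash\mu},\qquad \LOO=\frac1{2M}\sum_\mu e_\mu^2 .
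\end{equation}
This is the error of the first type in~\cite{OK}. Approximation~1 replaces $e_\mu$ by $r_\mu/Q_{\mu\mu}$, and Approximation~2 replaces it by $t_\mu$.

\subsection{Quantities to measure the cost of computation}
A \emph{query} returns $Av$ for a chosen $v\in\mR^N$, or $A\T u$ for a chosen $u\in\mR^M$. Given $x$ and $y$, Approximation~2 needs one query, while Approximation~1 reads the $k$ active columns.

To make the lower bounds strong, we grant much more. An \emph{algorithm} receives
\begin{equation}\label{eq:free}
y,\qquad r,\qquad A\T A,\qquad A\T y
\end{equation}
for free. It may be randomized, may choose its queries adaptively, and may perform any measurable computation between them. In particular, it knows the whole LASSO path. One query reveals a row of $A$, and hence an exact LOO fit. Two queries give a product with $Q$, or the LASSO residual at any new response. Our lower bounds therefore also count exact refits and the random probes of~\cite{NLC}.

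\section{Response to the deletion of one observation}\label{sec:response}
\subsection{Rotational symmetry}
The following elementary fact is used repeatedly.

\begin{lemma}\label{lem:sym}
Suppose that a compact group acts on the data and preserves their law. Conditionally on an equivariant statistic, the law of the data is invariant under the stabilizer of the observed value.
\end{lemma}
\begin{proof}
The data have the law of $gX_0$, where $X_0$ is a copy of the data and $g$ is an independent Haar element. Given $X_0$ and the value $v$ of the statistic at $gX_0$, the element $g$ is uniform on a coset ${\rm Stab}(v)g_0$.
\end{proof}

After such conditioning, we may thus regard the data as a fixed copy moved by a Haar element of any closed subgroup of the stabilizer.

The \emph{left rotations} $(A,\xi)\mapsto(OA,O\xi)$, with $O$ orthogonal, preserve the law of the data. They fix $x$ and $c$, and they send $y,r,Q$ to $Oy,Or,OQO\T$. Quantities and events that they leave unchanged are called \emph{invariant}.

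\subsection{Unstable variables}
Ordering the variables as $(S,\bar S)$, we put $H=G^{-1}A_S\T A_{\bar S}$ and
\begin{equation}
B=\big(\Gamma^{1/2}A_SG^{-1},\ \Gamma^{-1/2}QA_{\bar S}\big),\qquad
K=\begin{pmatrix}\Gamma G^{-1}&H\\-H\T&\Gamma^{-1}A_{\bar S}\T QA_{\bar S}\end{pmatrix}.
\end{equation}
We write $E=K-I$. The columns $b_i$ of $B$ satisfy $\|b_i\|^2=K_{ii}$. A left rotation fixes $K$ and sends $B$ to $OB$.

For $i\in S$, let $J_i=1$ and $\omega_i=-\sgn x_i$. For $i\in\bar S$, let $J_i=-1$ and $\omega_i=\sgn c_i$. We put $J={\rm diag}(J_i)$ and define
\begin{equation}
m_i=\frac{\big||h_i|-\lambda\big|}{\sqrt\Gamma},\qquad
\phi_i(a)=\omega_i(\omega_ia-m_i)_+,\qquad
T=\{i:\ m_i\le L^{14}/\sqrt N\}.
\end{equation}
The margin $m_i$ measures the distance of variable $i$ from the threshold. The set $T$ will contain all the unstable variables, and $E$ describes their interaction. The next lemma, proved in Appendix~\ref{app:typical}, says that $T$ is small and that the interaction is weak.

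\begin{lemma}\label{lem:typical}
There is an invariant event $\mathcal E$, of probability tending to one, on which:
\begin{enumerate}
\item[(a)] $\min(k,M-k)\ge\kappa N$, $\kappa N\le\|r\|^2\le CN$, and $\|B\|,\|K\|\le C$.
\item[(b)] $\#\{i:m_i\le2L^2/\sqrt N\}\le L^4\sqrt N$ and $|T|\le L^{16}\sqrt N$.
\item[(c)] $|E_{ij}|\le L/\sqrt N$ whenever $|x_i|,|x_j|\le1$, and $\|E_{TT}\|\le L^CN^{-1/4}$.
\end{enumerate}
In addition:
\begin{enumerate}
\item[(d)] $b_i\T r=\tO(1)$ for $i\in T$.
\item[(e)] For each $\mu$, take at most $N+1$ pairs $v,w$ of vectors that are supported on $T$ and are functions of $x$, $c$, $r$, and row $\mu$ of $B$. Then $v\T Ew=\tO(N^{-1/2})\|v\|\|w\|$ for all these pairs simultaneously.
\end{enumerate}
\end{lemma}

\subsection{Local equations}
Near $y$, LASSO reduces to a system of equations on $T$.

\begin{lemma}\label{lem:local}
Assume $\mathcal E$, and let $z\in\mR^M$ satisfy $\|B\T z\|_\infty\le2L^2/\sqrt N$. There is a unique vector $p=p(z)$ supported on $T$ such that
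\begin{equation}\label{eq:fixed}
p_i=\phi_i\big((B\T z-Ep)_i\big),\qquad i\in T.
\end{equation}
It satisfies $\|p(z)\|\le4L^4N^{-1/4}$, and $\|p(z)-p(z')\|\le2\|B_T\T(z-z')\|$ for two such vectors $z,z'$. The active sets at $y$ and $y+z$ differ only within $T$, and
\begin{equation}\label{eq:local}
r(y+z)=r+Qz+BJp(z).
\end{equation}
\end{lemma}
\begin{proof}
Each $\phi_i$ is 1-Lipschitz and $\|E_{TT}\|\le1/2$. Hence eq.~\eqref{eq:fixed} defines a contraction. This gives existence, uniqueness, the Lipschitz bound, and $\|p\|\le2\|\phi(B\T z)\|$. By Lemma~\ref{lem:typical}(b), $\phi(B\T z)$ has at most $L^4\sqrt N$ nonzero entries, each at most $2L^2/\sqrt N$ in size. The bound on $\|p\|$ follows.

Put $o=B\T z-Kp$. All entries of $o$ and $p$ tend to zero uniformly. If $i\notin T$ and $|x_i|\le1$, Lemma~\ref{lem:typical}(b,c) gives
\begin{equation}
|o_i|\le\frac{2L^2}{\sqrt N}+\frac{L\sqrt{|T|}}{\sqrt N}\|p\|\le\frac{2L^2+4L^{13}}{\sqrt N}<m_i .
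\end{equation}
If $|x_i|>1$, then $m_i>\sqrt\Gamma>|o_i|$. For $i\in T$, eq.~\eqref{eq:fixed} reads $p_i=\phi_i(o_i+p_i)$. Every $i$ therefore satisfies
\begin{equation}\label{eq:comp}
\omega_ip_i\ge0,\qquad m_i-\omega_io_i\ge0,\qquad p_i(m_i-\omega_io_i)=0 .
\end{equation}

Define $x'_S=x_S+\Gamma^{-1/2}o_S$ and $x'_{\bar S}=\Gamma^{-1/2}p_{\bar S}$. Direct multiplication shows that $r'=y+z-Ax'$ is the right side of eq.~\eqref{eq:local}. It also shows that $c'=A\T r'$ has blocks $c'_S=c_S+\Gamma^{1/2}p_S$ and $c'_{\bar S}=c_{\bar S}+\Gamma^{1/2}o_{\bar S}$. Thus
\begin{align}
-\omega_ix'_i&=\Gamma^{-1/2}(m_i-\omega_io_i),& -\omega_ic'_i&=\lambda-\Gamma^{1/2}\omega_ip_i&&(i\in S),\\
\omega_ix'_i&=\Gamma^{-1/2}\omega_ip_i,& \omega_ic'_i&=\lambda-\Gamma^{1/2}(m_i-\omega_io_i)&&(i\in\bar S).
\end{align}
Since $\|c'-c\|_\infty<\lambda$, eq.~\eqref{eq:comp} implies that $x'$ satisfies the optimality conditions at $y+z$. Outside $T$ we have $p_i=0$ and $|o_i|<m_i$, so no variable enters or leaves there.
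\end{proof}

\subsection{Expansion of the leave-one-out residual}
Let $u_1,\dots,u_M$ be the standard basis of $\mR^M$. If $u_\mu\T r(y-tu_\mu)=0$, then $t$ and the LASSO solution at $y-tu_\mu$ jointly minimize $\frac12\|y-tu_\mu-Ax'\|^2+\lambda\|x'\|_1$. Minimizing over $t$ removes observation $\mu$, so $t=e_\mu$. This is the classical leaving-one-out identity~\cite{CW}.

We extend it to any direction $u$. Define
\begin{equation}
\Theta(t,u)=u\T\big[r(y-tu)-r+tQu\big],\qquad \delta(u)=u\T Qu-\gamma,\qquad t(u)=\frac{u\T r}{\gamma}.
\end{equation}
The equation $u\T r(y-eu)=0$ then becomes
\begin{equation}\label{eq:loo}
\gamma\big(e-t(u)\big)=\Theta(e,u)-e\,\delta(u).
\end{equation}
Let $\mathcal C=\{u:\|B\T u\|_\infty\le L/\sqrt N\}$. We call a unit vector $u\in\mathcal C$ \emph{good} if $|t(u)|\le L$ and $|\delta(u)|\le L/\sqrt N$. Under a Haar left rotation, each $u_\mu$ acts as a uniform point on the sphere. By (F3), all the $u_\mu$ are therefore good with probability tending to one.

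On $\mathcal E$, for $u\in\mathcal C$ and $|t|\le2L$, Lemma~\ref{lem:local} gives $\Theta(t,u)=u\T BJp(-tu)$. Since $\|B_T\T u\|\le L^9N^{-1/4}$, we have in this range
\begin{equation}\label{eq:thetalip}
|\Theta(t,u)-\Theta(t',u')|\le L^C\big(N^{-1/2}|t-t'|+N^{-1/4}\|u-u'\|\big).
\end{equation}
Also $\Theta(0,u)=0$.

\begin{lemma}\label{lem:expand}
Assume $\mathcal E$. For every good $u$, eq.~\eqref{eq:loo} has a unique solution $e(u)$ in $[-2L,2L]$. With $t=t(u)$, it satisfies $|e(u)-t|\le L^CN^{-1/2}$ and
\begin{equation}\label{eq:expand}
\Big|e(u)-t-\frac{\Theta(t,u)-t\,\delta(u)}{\gamma}\Big|\le\frac{L^C}{N}.
\end{equation}
On the set of good vectors with a given value of $t(u)=t$, the functions
\begin{equation}\label{eq:fF}
f(u)=e(u)-t+\frac{t\,\delta(u)}\gamma,\qquad F(u)=e(u)^2-t^2+\frac{2t^2\delta(u)}\gamma
\end{equation}
are Lipschitz with constant $L^CN^{-1/4}$.
\end{lemma}
\begin{proof}
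By eq.~\eqref{eq:thetalip}, the map $e\mapsto(\gamma t+\Theta(e,u))/(\gamma+\delta(u))$ is a contraction of $[-2L,2L]$. The right side of eq.~\eqref{eq:loo} is at most $L^CN^{-1/2}$ in size, and so is its Lipschitz constant in $e$. This bounds $e-t$. Replacing $e$ by $t$ on the right side gives eq.~\eqref{eq:expand}.

Now subtract eq.~\eqref{eq:loo} at two good vectors with the same $t$. As $\delta$ is 2-Lipschitz on the sphere, we obtain $|e(u)-e(u')|\le L^C\|u-u'\|$. The last claim follows from eq.~\eqref{eq:thetalip} and the identities $\gamma f=\Theta(e,u)-(e-t)\delta$ and $F=2tf+(e-t)^2$.
\end{proof}

When $u_\mu$ is good, $e(u_\mu)=e_\mu$. Hereafter, we abbreviate $\Theta_\mu=\Theta(t_\mu,u_\mu)$ and $\delta_\mu=Q_{\mu\mu}-\gamma$.

\section{A simple formula with a soft count of active variables}\label{sec:formula}
Deleting observation $\mu$ moves each effective field by an amount of typical size $|t_\mu|\sqrt{\Gamma/M}$. We therefore count each variable with a weight that reflects its chance of being active afterwards. With $\Phi$ the standard normal distribution function, put
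\begin{equation}\label{eq:new}
k_\mu=\sum_{i=1}^N\Phi\left(\frac{|h_i|-\lambda}{|t_\mu|\sqrt{\Gamma/M}}\right),\qquad
\tilde\epsilon=\frac1{2M}\sum_{\mu=1}^M\left(\frac{r_\mu}{1-k_\mu/M}\right)^2 .
\end{equation}
Given $x$ and $y$, this requires the two products $Ax$ and $A\T r$, and $O(MN)$ scalar operations. Neither the Gram matrix nor a matrix inverse appears.

\begin{theorem}\label{th:formula}
In the model of sec.~\ref{sec:setting}, there is a constant $C$ such that
\begin{equation}
\mP\big(|\tilde\epsilon-\LOO|\le(\log N)^C/N\big)\to1 .
\end{equation}
\end{theorem}

The proof occupies the rest of this section. The definition of $k_\mu$ gives
\begin{equation}\label{eq:kmu}
k_\mu-k=-\sum_iJ_i\,\Phi\big(-m_i\sqrt M/|t_\mu|\big).
\end{equation}
When $|t_\mu|\le L$, the terms outside $T$ add up to $O(N^{-1})$. Hence $k_\mu-k=\tO(\sqrt N)$. Expanding eq.~\eqref{eq:new} and squaring the expansion~\eqref{eq:expand}, we find
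\begin{equation}\label{eq:difference}
\gamma M(\LOO-\tilde\epsilon)=\sum_\mu\Big(t_\mu\Theta_\mu-t_\mu^2\frac{k_\mu-k}M\Big)-\sum_\mu t_\mu^2\delta_\mu+\tO(1).
\end{equation}
It suffices to show that both sums are $\tO(1)$.

\subsection{Contribution of the leverages}
Condition on $r$, and put $\bar r=r/\|r\|$, whose entries are $\tO(N^{-1/2})$. By Lemma~\ref{lem:sym}, we may write $Q=OQ_0O\T$ with $Q_0$ fixed and $O$ a Haar rotation of $r^\perp$. With $\beta=\bar r\T Q_0\bar r\in[0,1]$,
\begin{equation}
\mE_OQ=\beta\,\bar r\bar r\T+\frac{M-k-\beta}{M-1}(I-\bar r\bar r\T).
\end{equation}
Consequently,
\begin{equation}\label{eq:meandelta}
\mE_O\delta_\mu=\tO(N^{-1}).
\end{equation}
Let $D={\rm diag}(t_\mu^2)$. The function $O\mapsto\tr(DOQ_0O\T)$ has Lipschitz constant $2\|D\|_F=\tO(\sqrt N)$. By (F3),
\begin{equation}\label{eq:leverage}
\sum_\mu t_\mu^2\delta_\mu=\tO(1).
\end{equation}
In passing, this shows that Approximations~1 and~2 of $\LOO$ differ by only $\tO(N^{-1})$.

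\subsection{Removing the interaction}
Fix $\mu$, and regard all vectors as supported on $T$. Write
\begin{equation}
t=t_\mu,\quad \zeta=B_T\T u_\mu,\quad p=p(-tu_\mu),\quad p^0=\phi(-t\zeta),\quad w=E_{TT}p^0 .
\end{equation}
We have $\|\zeta\|=\tO(N^{-1/4})$ and $\|p^0\|\le|t|\|\zeta\|$. Two uses of eq.~\eqref{eq:fixed} give
\begin{equation}
\|p-\phi(-t\zeta-w)\|\le\|E_{TT}\|\,\|p-p^0\|\le\|E_{TT}\|^2\|p\|=\tO(N^{-3/4}).
\end{equation}
Hence $\Theta_\mu=\zeta\T J\phi(-t\zeta-w)+\tO(N^{-1})$.

Apply Lemma~\ref{lem:typical}(e) to $p^0$ and each coordinate vector. This gives $\|w\|_\infty\le|t|\vartheta$ with $\vartheta=L^CN^{-3/4}$. The function $\phi_i$ is linear on either side of the point $\omega_im_i$. Call $(\mu,i)$ a \emph{tie} if
\begin{equation}
|B_{\mu i}+\omega_im_i/t_\mu|\le\vartheta .
\end{equation}
Except at ties, $\phi_i(-t\zeta_i-w_i)=p_i^0-w_i\mathbf 1\{p_i^0\ne0\}$. At a tie, the error in this identity is at most $|w_i|$.

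The terms linear in $w$ contribute $-v\T Ep^0$ to $\Theta_\mu$, where $v_i=J_i\zeta_i\mathbf 1\{p^0_i\neq0\}$. By Lemma~\ref{lem:typical}(e), this is $\tO(N^{-1})$. If $n_\mu$ is the number of ties in row $\mu$, we conclude that
\begin{equation}\label{eq:decoupled}
\Theta_\mu=\sum_{i\in T}J_iB_{\mu i}\,\phi_i(-t_\mu B_{\mu i})+\tO\big(N^{-1}+n_\mu N^{-5/4}\big).
\end{equation}

\subsection{Summing over the observations}
Now fix $i\in T$, and condition on $r$ and all invariant quantities. By Lemma~\ref{lem:sym}, the component of $b_i$ orthogonal to $r$ has a uniform direction. We realize this direction by projecting a standard Gaussian vector $g\in\mR^M$ onto $r^\perp$ and normalizing. Lemma~\ref{lem:typical}(c,d) gives $\|b_i\|=1+\tO(N^{-1/2})$ and $b_i\T\bar r=\tO(N^{-1/2})$. Gaussian tail bounds then yield
\begin{equation}\label{eq:coupling}
B_{\mu i}=g_\mu/\sqrt M+\tO(N^{-1}).
\end{equation}
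These tail bounds and the two below fail with conditional probability smaller than any power of $N$. They therefore hold for all $i\in T$ together.

By eq.~\eqref{eq:coupling}, a tie forces $g_\mu$ into a fixed interval of length $\tO(N^{-1/4})$. Chernoff's bound shows that column $i$ has $\tO(N^{3/4})$ ties. Thus $\sum_\mu n_\mu=\tO(N^{5/4})$, and the errors in eq.~\eqref{eq:decoupled} add up to $\tO(1)$.

The function $a\mapsto a\phi_i(-a)$ is bounded in size by $a^2$, and its derivative by $2|a|$. Substituting eq.~\eqref{eq:coupling} therefore changes $\sum_\mu t_\mu B_{\mu i}\phi_i(-t_\mu B_{\mu i})$ by $\tO(N^{-1/2})$. The resulting terms are independent and bounded by $t_\mu^2g_\mu^2/M$. By Bernstein's inequality, their sum is within $\tO(N^{-1/2})$ of its mean. Computing the mean by Gaussian integration by parts, we obtain
\begin{equation}
\sum_\mu t_\mu B_{\mu i}\phi_i(-t_\mu B_{\mu i})=-\sum_\mu\frac{t_\mu^2}M\Phi\big(-m_i\sqrt M/|t_\mu|\big)+\tO(N^{-1/2}).
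\end{equation}
Multiply by $J_i$ and sum over the $\tO(\sqrt N)$ elements of $T$. By eqs.~\eqref{eq:kmu} and~\eqref{eq:decoupled}, the first sum in eq.~\eqref{eq:difference} is $\tO(1)$. Together with eq.~\eqref{eq:leverage}, this proves Theorem~\ref{th:formula}. \qed

\section{Lower bounds on the cost of accuracy}\label{sec:lower}
\subsection{Results and outline of analysis}
We now turn to arbitrary algorithms. Define
\begin{equation}
q_*=\min(\rho,\ \alpha-\rho)\,N .
\end{equation}

\begin{theorem}\label{th:threshold}
Consider the model of sec.~\ref{sec:setting} and algorithms that receive the data~\eqref{eq:free}. Fix $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] Some algorithm with no queries returns $\LOO+O_{\mP}(1/N)$.
\item[(b)] There is a constant $C_\eta$ such that the output $\hat\epsilon$ of any algorithm with at most $(1-\eta)q_*$ queries satisfies
\begin{equation}
\limsup_{N\to\infty}\mP\big(|\hat\epsilon-\LOO|\le a/N\big)\le C_\eta\,a\qquad\text{for every }a>0 .
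\end{equation}
\item[(c)] Some algorithm with at most $(1+\eta)q_*$ queries returns all of $e_1,\dots,e_M$ exactly, with probability tending to one. If only $x$ and $y$ are supplied, $(1+\eta)\rho N$ queries suffice.
\end{enumerate}
\end{theorem}

Below the threshold, any prescribed accuracy $o(1/N)$ is thus missed with probability tending to one. The lower bound also applies to algorithms that are not given the Gram matrix, and for them it is sharp when $\rho\le\alpha/2$.

\begin{theorem}\label{th:vector}
In the same setting, let $R_*=4\rho\,\epsilon_\infty/(\alpha-\rho)$. The output $\hat e\in\mR^M$ of any algorithm with $o(N)$ queries satisfies
\begin{equation}
\sum_\mu(\hat e_\mu-e_\mu)^2\ge R_*-o_{\mP}(1).
\end{equation}
Approximation~2 attains this bound: $\sum_\mu(t_\mu-e_\mu)^2\to R_*$ in probability.
\end{theorem}

The queries leave a large group of rotations undetermined. Such a rotation does not change the fit, but it changes the directions in which observations are deleted. We first show that the response of the unstable variables is nearly constant over this group. We then show that the leverages are not.

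\subsection{What the queries leave undetermined}
Let $V\subset\mR^M$ be spanned by $y$, $r$, the answers $Av$, and the vectors $u$ at which $A\T u$ was queried. After $q$ queries, $\dim V\le q+2$. Put $W=V^\perp$ and $n=\dim W$. For $q\le q_*$, we have $n\ge M/2-2$.

Given the transcript, including the random seed, the law of the data is invariant under all left rotations that fix $V$ pointwise. This follows by induction from Lemma~\ref{lem:sym}. The data~\eqref{eq:free} and each answer $Av$ are equivariant. Each answer $A\T u$ is invariant under the subgroup that fixes $u$.

We may therefore write $A=OA_0$, where $A_0$ is a conditional copy of $A$ and $O$ is an independent Haar element of $SO(W)$, extended by the identity on $V$. We condition on the transcript and on $A_0$, and write $\mE_O$ for the remaining average. The output and the numbers $t_\mu$ are now constants, and $Q=OQ_0O\T$. With probability tending to one, $e_\mu=e(O\T u_\mu)$ for all $\mu$, where the function $e(\cdot)$ refers to $(A_0,y)$.

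Every $O\T u_\mu$ has the same inner product with $r$ as $u_\mu$. Restrict the functions $f$ and $F$ of eq.~\eqref{eq:fF} to the good vectors with this inner product. Let $f_\mu$ and $F_\mu$ be their largest extensions to $\mR^M$ with Lipschitz constant $L^CN^{-1/4}$ (McShane's extensions).

By the Cauchy--Schwarz inequality, $O\mapsto\sum_\mu F_\mu(O\T u_\mu)$ has Lipschitz constant $L^CN^{1/4}$. By (F3), it is within $\tO(N^{-1/4})$ of its mean. Likewise, each $f_\mu(O\T u_\mu)$ is within $\tO(N^{-3/4})$ of its mean. Hence there are a number $\bar s$ and a vector $\bar e$, not depending on $O$, such that
\begin{align}
2M\LOO&=\bar s-\frac2\gamma\big(Y-\mE_OY\big)+o_{\mP}(1),& Y&=\tr(DQ),\label{eq:scalar}\\
\|e-\bar e-\Xi\|&=o_{\mP}(1),& \Xi_\mu&=-\frac{t_\mu}\gamma\big(Q_{\mu\mu}-\mE_OQ_{\mu\mu}\big).\label{eq:vector}
\end{align}
As before, $D={\rm diag}(t_\mu^2)$.

\subsection{Fluctuation of the leverages}
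For a symmetric matrix $P$, let $P^\circ$ be the traceless part of its compression to $W$. Splitting $\mR^M=V\oplus W$ gives $\tr(PQ)-\mE_O\tr(PQ)=Y_1+Y_2$, where
\begin{equation}
Y_1=2\tr\big(P_{VW}\,O\,(Q_0)_{WV}\big),\qquad Y_2=\tr\big(P^\circ OQ_0^\circ O\T\big).
\end{equation}
Let $\nabla$ collect the derivatives along the rotations of the coordinate planes of $W$, and let $\Delta$ be the sum of the corresponding second derivatives. The terms $Y_1$ and $Y_2$ transform as spherical harmonics of degrees one and two. Thus
\begin{equation}\label{eq:laplace}
\Delta Y_1=-(n-1)Y_1,\qquad \Delta Y_2=-2nY_2,
\end{equation}
and the two terms are orthogonal. The traceless symmetric matrices form an absolutely irreducible representation of dimension $(n-1)(n+2)/2$. Schur orthogonality gives
\begin{equation}\label{eq:schur}
\mE_OY_2^2=\frac{2\|P^\circ\|_F^2\,\|Q_0^\circ\|_F^2}{(n-1)(n+2)} .
\end{equation}

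We need lower bounds on these norms that hold for every $W$. Suppose that $q\le(1-\eta)q_*$, and allow constants to depend on $\eta$. The kernel and the range of $Q_0$ meet $W$ in dimensions at least $d_0=k-q-2$ and $d_1=M-k-q-2$. The compression of $Q_0$ has the eigenvalues $0$ and $1$ with at least these multiplicities. With probability tending to one, it follows that
\begin{equation}\label{eq:Qnorm}
\|Q_0^\circ\|_F^2\ge\frac{d_0d_1}{d_0+d_1}\ge\kappa N .
\end{equation}

The direction of $r$ is uniform. By (F2), the empirical law of the $t_\mu^2$ therefore converges to that of $2\epsilon_\infty Z^2$, and $\|D\|_F^2\le CN$ with probability tending to one. Let $a_-<a_+$ be the quantiles of the limit law at $1/2\mp\eta/4$. The coordinate subspaces on which $t_\mu^2\le a_-$ and $t_\mu^2\ge a_+$ each have dimension $(1/2-\eta/4+o_{\mP}(1))M$. Since $q\le(1-\eta)M/2$, each meets $W$ in dimension at least $\kappa N$. By the min--max principle, the compression of $D$ has at least $\kappa N$ eigenvalues at most $a_-$, and as many at least $a_+$. Hence
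\begin{equation}\label{eq:Dnorm}
\|D^\circ\|_F^2\ge\kappa N .
\end{equation}

\subsection{The threshold for the leave-one-out error}
\begin{proof}[Proof of Theorem~\ref{th:threshold}]
(b) Take $P=D$. By (F3), ${\rm Var}_OY\le C\|D\|_F^2/n\le C$. Eqs.~\eqref{eq:laplace}--\eqref{eq:Dnorm} then give
\begin{equation}
\mE_O|\Delta Y|\le CN,\qquad \mE_O|\nabla Y|^2=-\mE_O[Y\Delta Y]\ge2n\,\mE_OY_2^2\ge\kappa N .
\end{equation}
Differentiation gives $|\nabla Y|=\sqrt2\,\|(QD-DQ)_{WW}\|_F$. As a function of $O$, this has Lipschitz constant at most $C\|D\|\le CL^2$. By (F3), $|\nabla Y|^2\ge\kappa N/2$ with conditional probability tending to one.

For any number $b$, let $\chi$ be $Y-b$ truncated to $[-a,a]$. Integration by parts on the group yields
\begin{equation}
\mE_O\big[\mathbf 1\{|Y-b|<a\}\,|\nabla Y|^2\big]=-\mE_O[\chi\,\Delta Y]\le CaN .
\end{equation}
Therefore $\sup_b\mP_O(|Y-b|<a)\le Ca+o(1)$. By eq.~\eqref{eq:scalar}, the inequality $|\hat\epsilon-\LOO|\le a/N$ places $Y$ within $\alpha a+o_{\mP}(1)$ of a number that does not depend on $O$. Since $\alpha<1$, this proves (b).

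(a) Without queries, $V$ is spanned by $y$ and $r$. The data~\eqref{eq:free} determine $A$ up to an orthogonal transformation of $W$. The number $\bar s$ is a sum of averages over the individual vectors $O\T u_\mu$, and the law of each of these vectors is invariant under all such transformations. Hence $\bar s$ is a function of the data~\eqref{eq:free}. The algorithm returns $\bar s/(2M)$. The claim follows from eq.~\eqref{eq:scalar} and ${\rm Var}_OY\le C$.

(c) The Gram matrix determines $K$, and it expresses every $b_i$ as $A$ times a known vector. The margins and $T$ are also known. If $k\le M-k$, query the active columns. Otherwise, query $M-k$ of the vectors $b_i$ with $i\in\bar S$. These span the range of $Q$, because any $M$ columns of $A$ are almost surely independent. In both cases $Q$ is now known.

Next query $b_i$ for $i\in T$, and solve eqs.~\eqref{eq:fixed} and~\eqref{eq:loo} for each $u_\mu$. By Lemmas~\ref{lem:local} and~\ref{lem:expand}, this gives every $e_\mu$ with probability tending to one. The cost is $\min(k,M-k)+|T|=q_*+o_{\mP}(N)$, and we stop if it would exceed the budget.

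If only $x$ and $y$ are supplied, two queries give $r$, $c$, and hence $T$. Query the columns in $S\cup T$ and solve the LOO problems on them. By Lemma~\ref{lem:local}, they contain every LOO active set with probability tending to one.
\end{proof}

\subsection{Optimality of Approximation 2 for the residuals}
\begin{proof}[Proof of Theorem~\ref{th:vector}]
The map $O\mapsto\Xi$ has Lipschitz constant at most $CL$. By (F3), for every fixed vector $v$, the variance of $\|\Xi-v\|$ is at most $CL^2/N$. Also $\mE_O\|\Xi-v\|^2\ge\mE_O\|\Xi\|^2$, since $\Xi$ is centered. Taking $v=\hat e-\bar e$ in eq.~\eqref{eq:vector}, we obtain
\begin{equation}\label{eq:vlower}
\|\hat e-e\|\ge\big(\mE_O\|\Xi\|^2\big)^{1/2}-o_{\mP}(1).
\end{equation}

Let $\pi_\mu$ be the squared length of the projection of $u_\mu$ onto $W$. Eq.~\eqref{eq:schur} with $P=u_\mu u_\mu\T$ gives
\begin{equation}\label{eq:varQ}
{\rm Var}_OQ_{\mu\mu}=\frac{2\pi_\mu^2\|Q_0^\circ\|_F^2}{n(n+2)}+\mE_OY_1^2 .
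\end{equation}
For $q=o(N)$, eq.~\eqref{eq:Qnorm} gives $\|Q_0^\circ\|_F^2\ge(1-o_{\mP}(1))M\gamma(1-\gamma)$. Moreover, $\sum_\mu(1-\pi_\mu)=\dim V=o(N)$. Since $\sum_\mu t_\mu^4\le CN$, the Cauchy--Schwarz inequality gives $\sum_\mu t_\mu^2(1-\pi_\mu^2)=o_{\mP}(N)$. Thus
\begin{equation}
\mE_O\|\Xi\|^2\ge\frac{2(1-\gamma)}{\gamma}\cdot\frac1M\sum_\mu t_\mu^2-o_{\mP}(1)=R_*-o_{\mP}(1).
\end{equation}
With eq.~\eqref{eq:vlower}, this proves the lower bound.

For Approximation~2, eq.~\eqref{eq:expand} gives
\begin{equation}
e_\mu-t_\mu=(\Theta_\mu-t_\mu\delta_\mu)/\gamma+\tO(N^{-1}).
\end{equation}
Condition on $r$ as in sec.~\ref{sec:formula}, and use eq.~\eqref{eq:varQ} with $W=r^\perp$. In this case $\pi_\mu=1-\tO(N^{-1})$, $\|Q_0^\circ\|_F^2=M\gamma(1-\gamma)+O(1)$, and $\mE_OY_1^2\le4\bar r_\mu^2/n=\tO(N^{-2})$. Together with eq.~\eqref{eq:meandelta} and (F3), this shows that $\sum_\mu(t_\mu\delta_\mu/\gamma)^2\to R_*$. It remains to use
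\begin{equation}\label{eq:cancel}
\sum_\mu\Theta_\mu^2\to0\quad\text{in probability}.
\end{equation}
This expresses a cancellation between entering and leaving variables, and is proved in Appendix~\ref{app:cancel}.
\end{proof}

\section{Conclusion}
We have located the limit of accelerating LOO CV for LASSO in the Gaussian model of~\cite{OK}, with cost counted in matrix--vector products. Two effects separate Approximation~2 from the exact LOO error. The effect of the unstable variables can be read off from the effective fields, and eq.~\eqref{eq:new} does so at the cost of one more product. The fluctuation of the leverages contributes at order $N^{-1}$, and it cannot be removed with fewer than $(1-o(1))q_*$ products. The same fluctuation dominates the individual residuals, which explains why Approximation~2 is already optimal for them when $o(N)$ products are allowed.

The lower bounds count queries and not arithmetic operations. They do not cover a method that processes the entries of $A$ nonlinearly, for example by computing all the row norms. The results are asymptotic and concern a fixed $\lambda$. We have neither optimized the power of the logarithm in Theorem~\ref{th:formula} nor tested the formula numerically. Two questions remain open here: the exact threshold without the Gram matrix when $\rho>\alpha/2$, and the corresponding limit for the second type of LOO error in~\cite{OK}, whose discontinuity prevents the use of Lemma~\ref{lem:expand}.

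\appendix
\section{Assessing the margins and the interaction}\label{app:typical}
Here we prove Lemma~\ref{lem:typical}. Let $\mathcal R$ be the event that
\begin{equation}
\min(k,M-k)\ge\kappa N,\quad \kappa N\le\|r\|^2\le CN,\quad \|x-\hat x\|^2\le CN,\quad \|\hat x\|_\infty\le L,
\end{equation}
and that the Gram matrices of $(\hat x_S,x_S,c_S)$ and of $(\hat x_{\bar S},c_{\bar S})$ have all eigenvalues at least $\kappa N$. This event depends only on $(\hat x,x,c,\|r\|)$.

By (F2), $\mP(\mathcal R)\to1$ for suitable constants. To see the condition on the Gram matrices, note that $c_i$ is $h_i$ truncated to $[-\lambda,\lambda]$ and that $x_i=(h_i-c_i)/\Gamma$. The Gram matrices divided by $N$ therefore converge. The limit law of $(\hat x_i,h_i)$ has a component with positive density on $\mR^2$, so the limits are positive definite. We also have $\|A\|\le3$ with probability tending to one~\cite{DS}.

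\subsection{Number of small margins}
Let $r^{(i)}$ be the LASSO residual at $y$ when column $i$ is removed. The vector $r$ is the residual of that same problem at $y-x_ia_i$. By (F1), $\|r-r^{(i)}\|\le|x_i|\|a_i\|$. On $\mathcal R\cap\{\|A\|\le3\}$, the inequality $m_i\le w\le1$ thus implies
\begin{equation}
\big||a_i\T r^{(i)}|-\lambda\big|\le Cw,\qquad \|r^{(i)}\|^2\ge\kappa N,\qquad|\hat x_i|\le L .
\end{equation}
Given $\hat x$, $y$, and the other columns, $r^{(i)}$ is fixed and $a_i$ is Gaussian with covariance $(N+\hat x_i^2/\sigma^2)^{-1}I$. Under the last two conditions, $a_i\T r^{(i)}$ has a bounded density. The expected number of indices with $m_i\le w$, counted on this event, is therefore at most $CNw$. Markov's inequality proves (b).

\subsection{Conditional law of the active block}
Fix $\hat x$, a set $S$ with $2\le k<M$, and a sign vector $s\in\{\pm1\}^S$. For all data, define a \emph{candidate} solution by
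\begin{equation}\label{eq:candidate}
x_S=G^{-1}(A_S\T y-\lambda s),\qquad x_{\bar S}=0,
\end{equation}
with the corresponding $r$ and $c$. It is the true solution, with support $S$ and signs $s$, exactly when $\sgn x_S=s$ and $\|c_{\bar S}\|_\infty\le\lambda$. This event depends only on the candidate's $(x,c)$. Any conditional law given information that includes $(x,c)$ thus carries over to the true solution, with no union bound over $(S,s)$.

Choose an orthonormal basis of $\mR^S$ whose first vector is $s/\sqrt k$. In this basis, write $A_S=(a,A_2)$ and $x_S-\hat x_S=(d_1,d_2)$. The vector $\xi'=\xi+A_{\bar S}\hat x_{\bar S}$ is independent of $A_S$ and has law $\mathcal N(0,\sigma'^2I)$, where $\sigma'\ge\sigma$. The pair $(d_1,d_2)$ minimizes
\begin{equation}
\tfrac12\|\xi'-ad_1-A_2d_2\|^2+\lambda\sqrt k\,d_1 .
\end{equation}
Let $G_2=A_2\T A_2$, let $Q_2$ project onto the orthogonal complement of the range of $A_2$, and let $\Omega$ be the Gram matrix of $Q_2a$ and $Q_2\xi'$. Then
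\begin{equation}
r=Q_2(\xi'-ad_1),\qquad d_2=G_2^{-1}A_2\T(\xi'-ad_1).
\end{equation}
The quantities $d_1$, $\|r\|^2$, and $r\T\xi'=\|r\|^2+\lambda\sqrt k\,d_1$ are functions of $\Omega$.

The matrix $\Omega$ is independent of $(A_2,A_2\T a,A_2\T\xi')$. Given $(G_2,\Omega)$, the vector $d_2$ is therefore $\mathcal N(0,\nu G_2^{-1})$ with $\nu=\sigma'^2+d_1^2/N$. Its likelihood is proportional to $(\det G_2)^{1/2}\exp(-d_2\T G_2d_2/2\nu)$. Multiplying by the Wishart density of $G_2$, we find that given $(\Omega,d_2)$,
\begin{equation}\label{eq:wishart}
G_2\overset{d}{=}\Sigma^{1/2}G_0\Sigma^{1/2},\qquad \Sigma^{-1}=I+\frac{d_2d_2\T}{N\nu}.
\end{equation}
Here $G_0$ is Wishart of size $k-1$, with $M+1$ degrees of freedom and scale $I/N$.

Given $(A_S,\xi')$, the matrix $A_{\bar S}$ equals $\xi'\hat x_{\bar S}\T/(N\sigma'^2)$ plus a matrix with i.i.d.\ centered Gaussian rows of fixed covariance. The law of $c_{\bar S}=A_{\bar S}\T r$ thus depends only on $r\T\xi'$ and $\|r\|$, and hence only on $\Omega$. Eq.~\eqref{eq:wishart} consequently remains valid after conditioning on $c$ as well.

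On $\mathcal R$, we have $\|\Sigma^{-1}\|\le C$. The bound $\|G_0^{-1}\|\le C$ fails with exponentially small probability~\cite{DS}. The inverse Wishart moments~\cite{vR} give $\mE\tr G_0^{-1}=N(k-1)/(M-k+1)$ and ${\rm Var}\tr G_0^{-1}\le C$. Hence $\|G_2^{-1}\|\le C$ with probability tending to one, and $\tr G_2^{-1}=k/\Gamma+O_{\mP}(1)$.

Since $a\T r=\lambda\sqrt k$ and $r=Q_2r$, we have $\|Q_2a\|^2\ge\lambda^2k/\|r\|^2\ge\kappa$. Block inversion gives
\begin{equation}
G^{-1}=\begin{pmatrix}0&0\\0&G_2^{-1}\end{pmatrix}+\frac{vv\T}{\|Q_2a\|^2},\qquad v=\begin{pmatrix}1\\-G_2^{-1}A_2\T a\end{pmatrix}.
\end{equation}
The last term has rank one and bounded norm. Thus $\|G^{-1}\|\le C$, which proves (a), and $\tr K_{SS}=k+O_{\mP}(1)$.

For each fixed $S$, the variable $N\tr(A_{\bar S}\T QA_{\bar S})$ is $\chi^2$ with $(M-k)(N-k)$ degrees of freedom. It deviates from its mean by more than $CN^{3/2}$ with probability at most $2e^{-N}$. Here we take a union bound over the $2^N$ sets. With probability tending to one, we obtain
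\begin{equation}\label{eq:traces}
|\tr K_{SS}-k|+|\tr K_{\bar S\bar S}-(N-k)|\le C\sqrt N .
\end{equation}

\subsection{Rotations of the columns}
Return to the candidate~\eqref{eq:candidate}. Let $R$ be orthogonal and block diagonal with respect to $(S,\bar S)$, and suppose that it fixes $\hat x$ and $s$. The map $A\mapsto AR\T$ preserves the law of the data. It fixes $y$ and $r$, and it sends $x,c,B,K$ to $Rx,Rc,BR\T,RKR\T$.

Apply Lemma~\ref{lem:sym} and pass to the true solution. Given $(\hat x,x,c,r)$, the law of $A$ is invariant under block rotations that fix the five vectors $\hat x_S,x_S,c_S,\hat x_{\bar S},c_{\bar S}$. Let $\Pi$ project onto their span. On $\mathcal R$,
\begin{equation}\label{eq:Pi}
\Pi_{ii}\le CL^2/N\qquad\text{whenever }|x_i|\le1 .
\end{equation}
This includes all $i\in T$.

The vector $B\T r$ is equivariant under these rotations and has norm at most $C\sqrt N$. By eq.~\eqref{eq:Pi}, its projection by $\Pi$ has entries $\tO(1)$ on $T$. In each block, the remaining part has a uniform direction in a space of dimension at least $\kappa N$, so its entries are also $\tO(1)$. This proves (d).

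Write $K=RK_0R\T$, where $R$ is Haar on the product of the rotation groups of the two free subspaces. The norm bound and eq.~\eqref{eq:traces} do not depend on $R$, and we assume them. Averaging over $R$ leaves $\Pi K_0\Pi$ plus a multiple of the identity on each free subspace. Both multiples are $1+O(N^{-1/2})$ by eq.~\eqref{eq:traces}. For fixed $v,w$, the function $R\mapsto v\T Kw$ has Lipschitz constant $C\|v\|\|w\|$. By (F3), with probability at least $1-2e^{-\kappa b^2}$,
\begin{equation}\label{eq:isotropic}
|v\T Ew|\le C\|\Pi v\|\|\Pi w\|+\frac{C+b}{\sqrt N}\|v\|\|w\| .
\end{equation}

Taking coordinate vectors and $b=L/2$ gives the entrywise bound in (c). If $v$ is supported on $T$, then
\begin{equation}
\|\Pi v\|^2\le\|v\|^2\sum_{i\in T}\Pi_{ii}=\tO(N^{-1/2})\|v\|^2 .
\end{equation}
Apply eq.~\eqref{eq:isotropic} with $b=C(\sqrt{|T|}+L)$ to all pairs in a $1/4$-net of the unit sphere of $\mR^T$, of size at most $9^{|T|}$. This gives the bound on $\|E_{TT}\|$. All the statements in (a)--(c) are invariant under left rotations, and we let $\mathcal E$ be the event that they hold.

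For (e), condition also on $B\T u_\mu$, which is equivariant. This adds to the range of $\Pi$ at most two unit vectors, each uniformly distributed in one of the free subspaces. Their entries are $\tO(N^{-1/2})$, so the enlarged projector still has diagonal $\tO(N^{-1})$ on $T$. The pairs $v,w$ are now fixed, and eq.~\eqref{eq:isotropic} holds with the enlarged projector. Taking $b=L$ and a union bound over $\mu$ and the pairs proves (e). \qed

\section{Cancellation between entering and leaving variables}\label{app:cancel}
Here we prove eq.~\eqref{eq:cancel}. Let $g\in\mR^M$ be an independent standard Gaussian vector, and put $z=-tg/\sqrt M$. Gaussian integration by parts and (F1) give
\begin{equation}
\theta(t)\equiv\mE_g\Theta(t,g/\sqrt M)=\frac tM\,\mE_g\big[k(y+z)-k(y)\big].
\end{equation}
The function $\theta$ is invariant.

Assume $\mathcal E$ and fix $|t|\le L$. Except with probability $e^{-\kappa L^2}$, both $g/\sqrt M$ and $g/\|g\|$ belong to $\mathcal C$ and lie within $L/\sqrt N$ of each other. Extend $\Theta(t,\cdot)$ from $\mathcal C$ with the Lipschitz constant in eq.~\eqref{eq:thetalip}. Since $|\Theta(t,u)|\le2|t|\|u\|^2$ everywhere, this changes the Gaussian mean by $O(N^{-1})$. By (F3),
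\begin{equation}
\Theta(t,g/\|g\|)=\theta(t)+\tO(N^{-3/4}),
\end{equation}
with failure probability smaller than any power of $N$. By left rotations, the same holds for $\Theta(t,u_\mu)$. Both $\Theta(t,u_\mu)$ and $\theta(t)$ are 2-Lipschitz in $t$. A union bound over $\mu$ and a grid of mesh $1/N$ therefore gives $\Theta_\mu=\theta(t_\mu)+\tO(N^{-3/4})$.

On $\mathcal E$, the density of $t_\mu$ given the invariant quantities is at most $Ce^{-\kappa t^2}$, because $t_\mu$ is a coordinate on a sphere of radius of order $\sqrt N$. Hence
\begin{equation}\label{eq:integral}
\mE\Big[\mathbf 1_{\mathcal E}\sum_\mu\theta(t_\mu)^2\Big]\le C\int t^2e^{-\kappa t^2}\,\frac{\mE\,(k(y+z)-k(y))^2}{N}\,dt .
\end{equation}

We use the second-order Stein inequality of Bellec and Zhang~\cite{BZ}. For $\xi\sim\mathcal N(0,\sigma^2I)$ and a Lipschitz map $\psi$, it states that
\begin{equation}
\mE\big(\xi\T\psi-\sigma^2\,{\rm div}\,\psi\big)^2\le\sigma^2\mE\|\psi\|^2+\sigma^4\mE\|\nabla\psi\|_F^2 .
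\end{equation}
Apply it, given $(A,\hat x,z)$, to $\psi(\xi)=r(y+z)-r(y)$. By (F1), $\|\psi\|\le\|z\|$ and ${\rm div}\,\psi=k(y)-k(y+z)$. Thus
\begin{equation}\label{eq:stein}
\frac{\mE\,(k(y+z)-k(y))^2}{N}\le C\,\mE\left[\frac{(\xi\T\psi)^2+\|z\|^2+\|Q(y+z)-Q(y)\|_F^2}{N}\right].
\end{equation}

The quantity in brackets is at most $1+\|z\|^2(1+\|\xi\|^2)/N$. For fixed $t$, this is uniformly integrable, with mean at most $C(1+t^2)$. For fixed $t$, Lemma~\ref{lem:local} also applies to $z$ with probability tending to one. It shows that $Q(y+z)-Q(y)$ has rank at most $|T|$, and that
\begin{equation}
\xi\T\psi=\xi\T Qz+\xi\T BJp(z)=\tO(N^{1/4}).
\end{equation}
The right side of eq.~\eqref{eq:stein} therefore tends to zero for each $t$. Dominated convergence in eq.~\eqref{eq:integral} proves eq.~\eqref{eq:cancel}. \qed

\end{document}
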